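# If One-Way Functions Exist, Some Finite Metrics Have No Efficient Near-Optimal $k$-Server Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed finite metric, a randomized $k$-server algorithm with almost optimal competitive ratio can be tabulated in advance. We ask whether the table can always be replaced by an efficient algorithm. If there are one-way functions secure against polynomial-size circuits, it cannot. For every $\varepsilon>0$ and all large $k$, we construct a metric on $k+1$ points with distances $1$ and $2$ that admits a strictly $(1+\varepsilon)\ln k$-competitive algorithm. On these metrics, every algorithm with polynomial memory and polynomial time per request has ratio at least $(3/2-\varepsilon)\ln k$ for large $k$, even with unlimited preprocessing and an arbitrary additive constant. If the preprocessing is also polynomial and the additive constant is at most a small power of $k$, related metrics give a gap of $(1+\varepsilon)\ln k$ versus $(2-\varepsilon)\ln k$. The marking algorithm matches the latter bound.

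## 1 Introduction

In the $k$-server problem of Manasse et al. [MMS90], points of a metric space are requested one at a time. An online algorithm has to bring one of its $k$ servers to each point before it sees the next one, and it pays the distance traveled. The problem contains paging as the case of a uniform metric, and it is a special case of metrical task systems [BLS92]. We consider randomized algorithms and compare their expected cost to the offline optimum, on sequences chosen by an oblivious adversary.

For paging, the optimal ratio is the harmonic number $H_k$ [FKL+91, MS91]. For general metrics, recent preprints determine the worst case. The deterministic ratio is $k$ [CKZ26], and the randomized ratio is $O(\log^2k)$ [Ope26a], which matches the lower bound of Bubeck et al. [BCR23].

Efficient algorithms have followed. Coester and Cosson [CC26] obtain the ratio $O(\log n\log^2k)$ on $n$-point metrics with polynomial time per request. The ratio $O(\log^2 k)$ is attained in [Ope26b] with time per request polynomial in the input length and in the length of a request counter, but with a possibly enormous additive constant.

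A more demanding goal is to match the best ratio of each individual metric. Lund and Reingold [LR94] used linear programs for this purpose. Mömke [Möm13] gave a competitive ratio approximation scheme, in the sense of Günther et al. [GMMW13], for every fixed finite metric. His scheme solves a linear program with one variable per bounded history of requests and answers, and then serves requests by consulting the solution. It deliberately places no limit on resources.

Since the metric is fixed, the program has to be solved only once, and one might accept any cost for doing so. The solution, however, is a huge table that is needed at every request. This raises our question: *once the metric is fixed and all preprocessing is free, is there always an almost optimal algorithm that is cheap to execute?*

The closest hardness result that we know is due to Burley and Irani [BI97]. They show that it is PSPACE-hard to determine the behavior of an optimally competitive deterministic algorithm for a task system, when the metric and the set of permitted tasks form the input. In our question the algorithm is randomized, it may lose a constant factor, and it may be tailored to the metric. Moreover, every point may be requested at any time, so all hardness has to be encoded in the distances.

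### 1.1 Overview of Results and Techniques

Our lower bounds assume one-way functions secure against polynomial-size circuits. All our metrics have $k+1$ points and distances $1$ and $2$, and they admit a strictly $(1+\varepsilon)\ln k$-competitive algorithm.

Theorem 5.4 gives one such metric for each large $k$, on which algorithms with polynomial memory and polynomial time per request have ratio at least $(3/2-\varepsilon)\ln k$. Preprocessing and the additive constant are unrestricted. Theorem 6.2 raises the bound to $(2-\varepsilon)\ln k$ if the metric is an input and the additive constant is at most a small power of $k$. In that setting, efficient algorithms gain nothing, to leading order, over the marking algorithm, which ignores the distances. We are not aware of an earlier separation between polynomially bounded and unbounded $k$-server algorithms.

We describe a metric by the graph of its pairs at distance $1$. In Section 3 we show that if this graph has no large independent set, then an unbounded algorithm needs only about $\ln k$ steps per phase and can make almost all of them along edges.

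In Sections 4 and 5 we construct such a graph in which an efficient algorithm still makes many long steps. The adversary repeatedly confines the uncovered point to $m$ mutually distant regions. Only a few regions can be split in the same way again, which keeps independent sets small. An unbounded algorithm can identify these regions. For an efficient algorithm, they are hidden by a cryptographic commitment that is encoded in the requests. The same graph accommodates superpolynomially many commitments, so earlier requests do not help.

The construction combines Naor's commitments [Nao91] with the conflict graph of Feige et al. [FGL+96]. As in Håstad's work on cliques [Hås99], it needs a test with few free bits. We adapt the test of Samorodnitsky and Trevisan [ST00] and its analysis by Håstad and Wigderson [HW03]. Our addition is a public table, shared by all proofs, that can support only constantly many openings of a commitment.

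## 2 Preliminaries

An algorithm is *$c$-competitive with additive constant $a$* if its expected cost on every request sequence is at most $c\cdot\mathrm{opt}+a$. It is *strictly* $c$-competitive if $a=0$.

On $k+1$ points, a configuration is determined by the uncovered point, which we call the *hole*. A request forces the hole off the requested point, and moving the hole costs the distance moved. For a graph $G$, let $M_G$ be the metric in which adjacent vertices have distance $1$ and other distinct vertices have distance $2$. We write $\alpha(G)$ for the independence number. The *join* of graphs is their disjoint union together with all edges between different graphs. Its independence number is the largest one among its parts.

**Definition 2.1 (Efficient algorithm).** Let $(M_k)$ be a sequence of metrics, where $M_k$ has $k+1$ points. An *efficient algorithm* for $(M_k)$ consists of a Boolean circuit of size $k^{O(1)}$ and an initial memory state for each $k$. The circuit maps the memory state, the request and fresh random bits to the next memory state, which includes the position of the hole.

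The circuit and the initial state may depend arbitrarily on $M_k$. Thus the definition covers unlimited preprocessing, followed by polynomial memory and polynomial time per request.

A function is *negligible* if it vanishes faster than every inverse polynomial. We use three known results.

**Pseudorandom generators** [HILL99]. Suppose there are one-way functions secure against polynomial-size circuits. Then there is a polynomial-time map $\mathrm{Gen}\colon\{0,1\}^\lambda\to\{0,1\}^{4\lambda}$ such that polynomial-size circuits have negligible advantage in distinguishing $\mathrm{Gen}(s)$, for uniform $s$, from a uniform string.

**Proofs of proximity** [BGH+06, Din07]. For every $\delta>0$ there are $c>0$ and a polynomial-time transformation of circuits into 3-CNF formulas, on the input variables and auxiliary variables, with two properties. Every satisfying input of the circuit can be extended in polynomial time to a satisfying assignment of the formula. If an assignment violates less than a $c$-fraction of the clauses, then its input part is within relative distance $\delta$ of a satisfying input.

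**Parallel repetition** [Raz98]. For all $c,\delta>0$ and every bound on the number of answers, the following holds for all sufficiently large $\nu$. If a two-prover game has value at most $1-c$, then its $\nu$-fold parallel repetition has value at most $\delta$.

Our request sequences are built from one routine. It is the usual paging adversary [FKL+91], applied to separated sets as in [BJS19]. Let $P_1,\dots,P_s$ be disjoint, possibly empty sets that do not cover the metric. To *eliminate* them in a given order, we perform steps $i=0,\dots,s-1$. In step $i$ the first $i$ sets of the order count as removed, and we make $2s+1$ passes of requests through all points outside the remaining sets. No point of the last set is requested.

**Lemma 2.2.** Suppose that points in different sets have distance at least $D\in\{1,2\}$. If the order is uniformly random and independent of the past, then every online algorithm pays at least $D(H_s-1)$ in expectation.

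*Proof.* Fix the random bits of the algorithm. Let $y_i$ be the index of the first remaining set that contains the hole after a request of step $i$. If there is no such set, let $y_i$ be the smallest remaining index. Let $Z$ count the $i\in\{1,\dots,s-1\}$ for which $P_{y_{i-1}}$ is the $i$th set removed. Since $y_{i-1}$ depends only on the first $i-1$ removals, $\mathbb E Z=\sum_{i=1}^{s-1}1/(s-i+1)=H_s-1$.

If the hole visits a remaining set in every step, the cost is at least $DZ$. Otherwise, in some step the hole moves during every pass after the first. The cost is then at least $2s\ge DZ$. ∎

## 3 Controlling the Number of Long Steps

In the *deletion game* on a graph $G$, an oblivious adversary deletes all vertices but one, in some order. The player chooses a starting vertex for free, has to be on an undeleted vertex after every deletion, and pays for its movement in $M_G$. By the triangle inequality, we may assume that it moves at most once per deletion.

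We first show that a strategy only needs to be cheap with small probability. The proof is the multiplicative weights method of Blum and Burch [BB00] with the coupling of Geulen et al. [GVW10]. Mikkelsen [Mik16] proves a related conversion of advice into randomization.

**Lemma 3.1.** Suppose a randomized strategy has the following property: for every deletion order there is an event of probability at least $e^{-b}$, conditioned on which the expected cost is at most $C$. Then for every $\theta>0$, some strategy has expected cost at most $(1+4\theta)(C+b/\theta)$ on every order.

*Proof.* View the given strategy as a distribution on deterministic strategies $\sigma$. The weight of $\sigma$ is initially its probability. When $\sigma$ pays $c_i(\sigma)\le2$ for deletion $i$, multiply its weight by $e^{-\theta c_i(\sigma)}$. Let $W_i$ be the total weight after deletion $i$.

We follow a strategy drawn according to the weights. After deletion $i$ we keep it with probability $e^{-\theta c_i(\sigma)}$, and otherwise we redraw according to the new weights. The probability of redrawing is $q_i=1-W_i/W_{i-1}$. A strategy of new weight $w$ is then followed with probability $w/W_{i-1}+q_iw/W_i=w/W_i$, as required.

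Since $1-e^{-u}\ge u/(1+u)$, the followed strategy pays at most $(1+2\theta)q_i/\theta$ in expectation. Redrawing adds at most $2q_i$. Finally, $\sum_iq_i\le-\ln W_{\mathrm{final}}$, and Jensen's inequality gives $W_{\mathrm{final}}\ge e^{-b-\theta C}$. ∎

Call a vertex set $T$ *$\eta$-joined* if there is an edge between any two disjoint subsets of $T$ that both have more than $\eta|T|$ elements.

**Lemma 3.2.** Let $0<\theta\le1$, $B\ge2$ and $\eta=\theta^2/(600B^2)$. Let $T$ be a nonempty $\eta$-joined set of undeleted vertices, and let $h^*=\max\{1,\lfloor|T|/B\rfloor\}$. Starting from a uniformly random vertex of $T$, the player can stay in $T$ until only $h^*$ of its vertices remain, at expected cost at most $(1+\theta)\ln(|T|/h^*)+1$.

*Proof.* We count only deletions from $T$. When $h$ vertices remain, we keep the probability of each at most $(1+\theta)/h$, which we call the *cap*. When $v$ is deleted, we raise the cap and distribute the probability of $v$ among its remaining neighbors in $T$, as far as the cap allows. If some probability is left over, we call the deletion *bad* and distribute the rest among the other remaining vertices of $T$. This is possible because the caps add up to $1+\theta$.

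The expected number of moves is at most $\sum_{h=h^*+1}^{|T|}(1+\theta)/h\le(1+\theta)\ln(|T|/h^*)$. It remains to show that bad deletions move a total probability of at most $1$. If $\eta|T|<1$, then $T$ is a clique and no deletion is bad. So assume $\eta|T|\ge1$.

Put $\gamma=\theta^2/100$. Divide the deletions into windows of length $\lfloor\gamma|T|/B\rfloor\ge\gamma|T|/(2B)$, where the last window may be shorter. There are at most $3B/\gamma$ windows. Consider one that starts with $h>|T|/B$ vertices. It contains at most $\gamma h$ deletions, each of which moves probability at most $4/h$.

At the start of the window, at least $\theta h/3$ vertices have probability at most $(1+\theta/2)/h$. Each of them has to receive at least $\theta/(2h)$ to reach the cap, so at most $8\gamma h/\theta$ of them do. At most $\gamma h$ of them are deleted. Hence more than $\theta h/5>\eta|T|$ vertices stay undeleted and below the cap throughout the window.

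None of these vertices is adjacent to a vertex whose deletion in this window is bad. As $T$ is $\eta$-joined, the window has at most $\eta|T|$ bad deletions. Each moves probability at most $2B/|T|$, so the total over all windows is at most $6B^2\eta/\gamma=1$. ∎

**Theorem 3.3.** For every $\varepsilon>0$ there is a constant $K$ such that for every graph $G$ with $n=k+1$ vertices and every initial configuration, $M_G$ admits a $k$-server algorithm with strict competitive ratio at most
$$(1+\varepsilon)\ln n+K(1+\ln\alpha(G)).$$

*Proof.* We first treat the deletion game. Let $0<\theta\le1/2$ and $\ln B=2\theta^{-2}\ln(1/\theta)$. Take $\eta$ from Lemma 3.2 and put $\beta=\log_2(1/\eta)$.

We partition any nonempty vertex set $S$ as follows. Let $S_1=S$. While $S_i\neq\emptyset$, choose a nonempty $T_i\subseteq S_i$ that maximizes $|T_i|/\alpha(T_i)^\beta$, and let $S_{i+1}=S_i\setminus T_i$.

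Each $T_i$ is $\eta$-joined. Indeed, of two disjoint subsets with no edge between them, one has independence number at most $\alpha(T_i)/2$. By maximality, that subset has at most $2^{-\beta}|T_i|$ elements.

We give $T_i$ the probability $(|S_i|^{\theta^2}-|S_{i+1}|^{\theta^2})/|S|^{\theta^2}$. By concavity, and then by comparing $T_i$ with the candidate $S_i$, this probability is at least
$$\theta^2\,\frac{|T_i|}{|S_i|}\left(\frac{|S_i|}{|S|}\right)^{\theta^2}\ \ge\ \theta^2\left(\frac{\alpha(T_i)}{\alpha(S)}\right)^{\beta}\left(\frac{|T_i|}{|S|}\right)^{\theta^2}.\tag{1}$$

The player starts with $S=V(G)$ and plays in rounds. In each round it draws a part $T$ of $S$, applies Lemma 3.2, and lets the new $S$ be what remains of $T$. Once $|S|=1$, it stays on that vertex, and it continues arbitrarily if the vertex is deleted. There are $r\le1+\ln n/\ln B$ rounds.

Fix a deletion order, and consider the event that every drawn part contains the surviving vertex. This event determines all drawn parts. They are nested, so the bounds (1) telescope, and the event has probability at least
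$$\theta^{2r}\alpha(G)^{-\beta}n^{-\theta^2}\ \ge\ \theta^2\alpha(G)^{-\beta}n^{-2\theta^2}.$$
Entering a part costs at most $2$. The conditional expected cost is therefore at most $(1+\theta)\ln n+3r\le(1+\theta+3\theta^2)\ln n+3$. For small enough $\theta$, Lemma 3.1 yields a strategy of expected cost at most $(1+\varepsilon)\ln n+O_\varepsilon(1+\ln\alpha(G))$.

The $k$-server algorithm works in phases. The first phase starts with the first request to the initial hole. In each phase it plays a new deletion game, in which a point is deleted when it is first requested. A request to the last undeleted point starts the next phase. A phase costs at most $2$ more than the game.

Every solution has moved by the time it serves the first request of the first phase. It moves again between serving the first requests of any two consecutive phases, since all points are requested in that period. Thus opt is at least the number of phases. ∎

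Any strategy for the game can be executed by conditioning on the earlier deletions and on its own earlier positions. So this algorithm needs to remember only $O(k\log k)$ bits between requests. The difficulty lies in computing its moves.

## 4 Testing Commitments

From now on we assume that $\mathrm{Gen}$ exists. We fix an integer $L\ge2$, and constants may depend on $L$. The integer $m$ tends to infinity, and $\lambda=\lfloor m^\kappa\rfloor$ for a constant $\kappa>0$ chosen in Section 5.

Following Naor [Nao91], fix $r_1,\dots,r_m\in\{0,1\}^{4\lambda}$ such that the sets $\mathrm{range}(\mathrm{Gen})\oplus r_j$ are pairwise disjoint. Random strings fail to have this property with probability at most $m^22^{-2\lambda}$. A *commitment to $j$ with seed $s$* is the string $\mathrm{Gen}(s)\oplus r_j$. A *message* is a tuple $x=(x_1,\dots,x_L)$ of strings of length $4\lambda$.

We use variables over $\Sigma=\{0,1\}^L$, some of which are called *public*. A *scope* specifies an ordered triple of distinct variables, and different scopes may specify the same triple.

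**Lemma 4.1.** There are a constant $c>0$, sets of $\lambda^{O(1)}$ variables and scopes, and a distribution on the scopes with the following properties. For each $\ell\in[L]$ and $j\in[m]$ there is a system $\Psi_{\ell,j}$ with one satisfiable constraint per scope, and for each message $x$ there is an assignment $\xi(x)$ to the public variables, such that:

(a) The assignment $\xi(x)$ is computable in polynomial time. If $x_\ell$ is a commitment to $j$, then its seed allows us to extend $\xi(x)$ in polynomial time to an assignment that satisfies $\Psi_{\ell,j}$.

(b) Let $j\ne j'$, and let two assignments agree on the public variables. Then the first violates constraints of weight at least $c$ in $\Psi_{\ell,j}$, or the second does so in $\Psi_{\ell,j'}$.

(c) If $x\ne x'$, then with probability at least $c$, a random variable of a random scope is a public variable on which $\xi(x)$ and $\xi(x')$ differ.

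*Proof.* Let $\mathrm{Enc}$ be an efficiently encodable binary linear code for strings of length $4\lambda$, with constant relative distance $\delta_0$. Apply the proof of proximity, with parameter $\delta_0/5$, to the circuit that accepts $(z,s)$ if $z=\mathrm{Enc}(\mathrm{Gen}(s))$. The variables of $z$ are public. Each clause gives a scope, padded to three variables if necessary. These scopes share half of the weight uniformly. The other half is spread uniformly over all triples of public variables, which carry trivial constraints.

The system $\Psi_{\ell,j}$ reads the $\ell$th bit of each variable, adds $\mathrm{Enc}(r_j)$ to the public bits, and evaluates the clauses. In $\xi(x)$, the $\ell$th bits of the public variables form $\mathrm{Enc}(x_\ell)$. This gives (a) and (c).

Suppose that (b) fails for a sufficiently small $c$. The string $z$ makes up at least half of the input of the circuit. So the common word of $\ell$th public bits is within relative distance $2\delta_0/5$ of the encoding of a commitment to $j$, and likewise for $j'$. The two codewords must then be equal, which contradicts the choice of $r_j$ and $r_{j'}$. ∎

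Let $\nu$ be a constant. Draw a tuple $W$ of $\nu$ independent scopes, and draw a tuple $U$ by choosing a random variable from each. The *labels* of $U$ are the elements of $\Sigma^\nu$, and those of $W$ are the elements of $\Omega=(\Sigma^3)^\nu$. The pair $(U,W)$ determines a projection $\pi\colon\Omega\to\Sigma^\nu$. Let $\chi_U\colon\Sigma^\nu\to\Sigma^\nu$ replace the values of the non-public variables by zero. A label of $W$ is *$(\ell,j)$-valid* if it satisfies the corresponding $\nu$ constraints of $\Psi_{\ell,j}$.

A *public table* $X$ has an entry $X[U,h]\in\{\pm1\}$ for every $U$ and every $h\colon\Sigma^\nu\to\{\pm1\}$. An *$(\ell,j)$-table* $Y$ has an entry $Y[W,g]\in\{\pm1\}$ for every $W$ and every $g\colon\Omega\to\{\pm1\}$. We require that $Y[W,-g]=-Y[W,g]$, and that $Y[W,g]$ depends only on the restriction of $g$ to the $(\ell,j)$-valid labels. These requirements just identify entries up to sign.

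The *honest* public table of $x$ is $X[U,h]=h(\chi_U(\sigma_U))$, where $\sigma$ is any extension of $\xi(x)$ and $\sigma_U$ is the label that it induces. If $\sigma$ is the extension from Lemma 4.1(a), the honest $(\ell,j)$-table is $Y[W,g]=g(\sigma_W)$.

A *test* with parameters $t$ and $\delta$ consists of the following random choices, for $a,b\in[t]$:

- a tuple $U$, and tuples $W_b$ drawn independently conditioned on $U$, with projections $\pi_b$;
- uniformly random functions $f_a,h_{ab}\colon\Sigma^\nu\to\{\pm1\}$ and $g_b\colon\Omega\to\{\pm1\}$;
- functions $\mu_{ab}\colon\Omega\to\{\pm1\}$ whose values are independently $-1$ with probability $\delta$.

Put
$$e_{ab}=g_b\cdot\mu_{ab}\cdot(f_a\circ\pi_b)\cdot(h_{ab}\circ\chi_U\circ\pi_b).$$
A pair $(X,Y)$ *passes* the test if the $t\times t$ sign matrix
$$N_{ab}=X[U,h_{ab}]\;Y[W_b,e_{ab}]$$
has rank one. There are at most $2^{2t}$ sign matrices of rank one. The random choices do not depend on $\ell$ or $j$, so one test can be applied to tables of all types while reading the same public entries.

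**Lemma 4.2.** Let $t\ge3$, $0<\delta<1/2$ and $\rho=2^{2t+1-t^2}$. There are constants $\nu$ and $C$ such that the following hold.

(a) An honest pair passes with probability at least $1-t^2\delta$.

(b) The honest public tables of two different messages agree on all entries read by the test with probability at most $\rho$.

(c) For every public table $X$ and every $\ell$, there are at most $C$ indices $j$ for which some $(\ell,j)$-table $Y$ makes $(X,Y)$ pass with probability more than $\rho$.

*Proof.* For an honest pair, $N_{ab}=f_a(\sigma_U)\,g_b(\sigma_{W_b})\,\mu_{ab}(\sigma_{W_b})$, which gives (a). By Lemma 4.1(c), the probability in (b) is at most $(1-c)^\nu+2^{-t^2}$. This is at most $\rho$ for large $\nu$.

For (c), put $\zeta=2^{-t^2}$ and choose an integer $d$ with $(1-2\delta)^{2d}\le\zeta^2/2$. Let $\hat X_U$ and $\hat Y_W$ denote the Fourier coefficients of $X[U,\cdot]$ and $Y[W,\cdot]$. They are indexed by sets of labels. Let $\Lambda_U$ be the union of all sets $A$ with $|A|\le d$ and $\hat X_U(A)^2>\zeta^2/2$. This list depends only on $X$ and $U$. By Parseval's identity, its size is at most $\Lambda:=2d/\zeta^2$.

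*Decoding one index.* Suppose that $(X,Y)$ passes with probability more than $\rho$, where $Y$ is an $(\ell,j)$-table. Then $N$ equals some fixed matrix $N^*$ with probability more than $2\zeta$. Expanding the indicator $\prod_{a,b}(1+N^*_{ab}N_{ab})/2$ gives a nonempty set $S\subseteq[t]^2$ with
$$\Bigl|\,\mathbb E\prod_{(a,b)\in S}N_{ab}\Bigr|>\zeta .$$
By symmetry we may assume that $(1,1)\in S$.

Write $W=W_1$ and $\pi=\pi_1$. Let $\omega$ consist of all random choices except $U,W,f_1,g_1,h_{11},\mu_{11}$. Conditioned on $U$, it is independent of $W$. The factors with $b\ge2$ multiply to a sign $F(f_1)$, where the function $F$ is determined by $U$ and $\omega$. The factors with $b=1$ and $a\ge2$ multiply to a sign $\Gamma(g_1)$, where $\Gamma$ is determined by $U$, $W$ and $\omega$.

For a map $\phi$ and a set $B$, let $\phi^*B$ be the set of elements with an odd number of preimages in $B$. We expand $Y[W,\cdot]$ and average over $f_1,g_1,h_{11},\mu_{11}$. The product becomes
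$$\sum_B\hat Y_W(B)\,\hat\Gamma(B)\,\hat F(\pi^*B)\,\hat X_U(\chi_U^*\pi^*B)\,(1-2\delta)^{|B|}.$$
By the requirements on $Y$, only sets $B$ of odd size that consist of valid labels contribute. The Cauchy–Schwarz inequality and $\sum_B\hat\Gamma(B)^2=1$ give
$$\zeta^2<\mathbb E\sum_B\hat Y_W(B)^2\,\hat F(\pi^*B)^2\,\hat X_U(\chi_U^*\pi^*B)^2\,(1-2\delta)^{2|B|}.$$
The terms with $|B|>d$ or $\hat X_U(\chi_U^*\pi^*B)^2\le\zeta^2/2$ contribute at most $\zeta^2/2$ in total. Hence
$$\mathbb E\sum_{|B|\le d,\ \chi_U^*\pi^*B\subseteq\Lambda_U}\hat Y_W(B)^2\,\hat F(\pi^*B)^2>\zeta^2/2.\tag{2}$$

Consider two provers. The first, given $W$, draws $B$ with probability $\hat Y_W(B)^2$ and answers with a uniform element of $B$. The second, given $U$, samples $\omega$, draws $A$ with probability $\hat F(A)^2$, and answers with a uniform element of $A$, or arbitrarily if $A=\emptyset$. We say that they *succeed with value $y$* if the first answer projects to the second and $\chi_U$ maps the second to $y$.

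For a contributing set $B$ in (2), the set $\chi_U^*\pi^*B$ has odd size and is thus nonempty. Each of its elements has a preimage in $\pi^*B$, which in turn has a preimage in $B$. So the provers succeed with a value in $\Lambda_U$ with probability at least $p:=\zeta^2/(2d^2)$. Neither $p$ nor $\Lambda$ depends on $\nu$.

*Comparing two indices.* For $j\ne j'$, consider the following game. The first prover receives a random scope and gives two assignments to it, which have to satisfy its constraints in $\Psi_{\ell,j}$ and $\Psi_{\ell,j'}$, respectively. The second prover receives a random variable of the scope and gives two values, which have to be equal if the variable is public. The provers win if, in addition, their answers are consistent.

By Lemma 4.1(b), this game has value at most $1-c/3$. Choose $\nu$ so large that its $\nu$-fold repetition has value at most $p^2/(2\Lambda)$.

Let $J$ be the set of indices in (c), and construct a pair of provers for each $j\in J$ as above. Let $p_{j,y}$ be the probability, given $(U,W)$, that the pair for $j$ succeeds with value $y$. If we run the pairs for $j\ne j'$ independently, they win the repeated game whenever both succeed with the same value. Thus $\mathbb E\sum_yp_{j,y}p_{j',y}\le p^2/(2\Lambda)$. By the Cauchy–Schwarz inequality,
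$$\frac{|J|^2p^2}{\Lambda}\le\mathbb E\sum_{y\in\Lambda_U}\Bigl(\sum_{j\in J}p_{j,y}\Bigr)^2\le|J|+\frac{|J|^2p^2}{2\Lambda}.$$
Therefore $|J|\le C:=2\Lambda/p^2$. ∎

## 5 Efficient Algorithms

We first fix the remaining parameters. Let $R$ be the smallest integer with $\rho^R\le m^{-(L+1)}$, that is,
$$R=\left\lceil\frac{(L+1)\log_2m}{t^2-2t-1}\right\rceil.$$
Choose the constant $t$ so large, and then the constant $\delta$ so small, that for all large $m$
$$2^{t^2R}\le m^{L+2},\qquad 2^{2tLR}\le m,\qquad(1-Lt^2\delta)^R\ge m^{-1/2}.\tag{3}$$
Take $\nu$ and $C$ from Lemma 4.2. Every table has $\lambda^{O(1)}$ entries, so we can choose $\kappa$ such that every table has at most $m$ entries for large $m$.

A *position* is a tuple $(j_1,\dots,j_{L+1})\in[m]^{L+1}$. We give each position $R$ tests, all drawn independently. We consider one unknown public table $X$ and, for each *prefix* $u=(j_1,\dots,j_\ell)$ with $1\le\ell\le L$, one unknown $(\ell,j_\ell)$-table $Y_u$. A position applies each of its tests to $(X,Y_u)$ for each of its $L$ prefixes $u$.

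A vertex of the graph $G$ is a position together with values for all table entries that it reads, such that all these applications pass. The values have to respect the identifications among the entries. We call them the *claims* of the vertex. Two vertices are adjacent if their claims contradict each other.

At a given position, there are at most $2^{t^2R}$ choices for the claims on $X$. The other claims are then determined by $LR$ matrices of rank one. By (3), the graph $G$ has at most $m^{2L+4}$ vertices. For a message $x$, let $S(x)$ be the set of vertices whose claims on $X$ agree with the honest public table of $x$. Then $|S(x)|\le m^{L+2}$.

**Lemma 5.1.** With probability $1-o(1)$ over the tests, $\alpha(G)=O(m^2)$.

*Proof.* Fix a prefix $u$ and a pair $(X,Y_u)$ that passes a random test with probability at most $\rho$. Each position extending $u$ lets this pair pass all its $R$ tests with probability at most $m^{-(L+1)}$, independently of the other positions. The probability that $m$ or more positions do so is at most $1/m!$. There are at most $Lm^L4^m$ choices of a prefix and a pair. So with probability $1-o(1)$, this happens for none of them. We assume that this is the case.

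Let $I$ be an independent set. It has at most one vertex per position, and its claims extend to complete tables $X$ and $Y_u$. For this $X$, let $J_\ell$ be the set of at most $C$ indices from Lemma 4.2(c).

At most $C^Lm$ positions satisfy $j_\ell\in J_\ell$ for all $\ell\le L$. Every other position has a shortest prefix $u=(j_1,\dots,j_\ell)$ with $j_\ell\notin J_\ell$. There are at most $LC^Lm$ such prefixes. For each of them, $(X,Y_u)$ passes a random test with probability at most $\rho$, so fewer than $m$ vertices of $I$ have a position that extends $u$. Thus $|I|\le C^Lm+LC^Lm^2$. ∎

We now define a random request sequence, called an *episode*. It can be played in any metric of polynomial size with distances $1$ and $2$ that properly contains $M_G$. A *random message* consists of commitments to $L$ independent uniform indices, with independent uniform seeds.

*Stage $0$.* Draw $m^L$ independent random messages $x^i$, and let
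$$P_i=S(x^i)\setminus\bigcup_{i'\ne i}S(x^{i'}).$$
Eliminate the sets $P_i$ in uniformly random order. Let $A_0$ be the last set, let $x$ be its message, and let $j_1^*,\dots,j_L^*$ be the indices to which $x$ commits.

*Stage $\ell=1,\dots,L$.* Split $A_{\ell-1}$ into $m$ sets according to the $\ell$th coordinate of the position. Eliminate them in an order that is uniform subject to set $j_\ell^*$ being last. Let $A_\ell$ consist of the vertices in this last set whose claims on $Y_{(j_1^*,\dots,j_\ell^*)}$ agree with the honest $(\ell,j^*_\ell)$-table.

An episode has polynomial length. We call it *successful* if $A_L\ne\emptyset$. In that case some vertex of $G$ is not requested during the episode.

**Lemma 5.2.** The tests can be fixed such that $\alpha(G)=O(m^2)$ and an episode fails with negligible probability.

*Proof.* Every single output of $\mathrm{Gen}$ has negligible probability, since otherwise a circuit could test for it. So, except with negligible probability, $x$ differs from all other messages of the episode. Fix the messages, the seeds and the orders with this property, and let the tests be random.

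Consider one of the $m$ positions that extend $(j_1^*,\dots,j_L^*)$. By Lemma 4.2(a) and (3), all $L$ honest pairs pass all its tests with probability at least $m^{-1/2}$. The position then has a vertex whose claims are all honest. This vertex lies in $A_L$ unless the public table of another message agrees with that of $x$ on all entries read at the position. By Lemma 4.2(b), such an agreement has probability at most $m^L\rho^R\le1/m$.

The $m$ positions are independent, so $A_L$ is empty with probability at most $(1-m^{-1/2}+m^{-1})^m\le e^{1-\sqrt m}$. Hence the failure probability is negligible on average over the tests. By Markov's inequality, it is at most twice this average with probability at least $1/2$. Together with Lemma 5.1, this proves the claim. ∎

We fix such tests from now on.

**Lemma 5.3.** From any reachable memory state, an efficient algorithm pays in expectation at least $L\ln m-1$ in stage $0$, and at least $2\ln m-2-o(1)$ in each later stage. The $o(1)$ term is uniform over the states.

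*Proof.* The bound for stage $0$ follows from Lemma 2.2.

Consider a stage $\ell\ge1$ and two vertices in different sets of this stage. The only tables about which both make claims are $X$ and the tables $Y_{(j_1^*,\dots,j_i^*)}$ with $i<\ell$. On these tables, both vertices are honest. So they are not adjacent, and their distance is $2$.

Given $z\in\{0,1\}^{4\lambda}$, we simulate the algorithm until the end of stage $\ell$ as follows. We first draw the order of stage $0$, which tells us which message will be $x$. We set $x_\ell=z\oplus r_{j_\ell^*}$ and sample everything else as prescribed. The requests up to the end of stage $\ell$ do not depend on the seed of $x_\ell$ except through $x_\ell$ itself. Indeed, they need only the public tables and the honest tables of the earlier stages. With $G$, the strings $r_j$ and the memory state built in, the simulation is a randomized circuit of size polynomial in $\lambda$, up to a negligible sampling error.

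If $z=\mathrm{Gen}(s)$ for a uniform $s$, we simulate a true episode. If $z$ is uniform, then $x_\ell$ is independent of $j_\ell^*$. In this case the order of stage $\ell$ is uniform and independent of the sets and of all earlier requests. By Lemma 2.2, the expected cost of the stage is then at least $2(H_m-1)$.

The cost of the stage is bounded by a polynomial. A circuit that accepts with probability proportional to this cost therefore shows that the two expectations differ negligibly. For each $\lambda$, we may build in the worst value of $k$ and the worst state, so the bound is uniform. ∎

**Theorem 5.4.** Assume that there are one-way functions secure against polynomial-size circuits. For every $\varepsilon>0$ there are metrics $M_k$ on $k+1$ points with distances $1$ and $2$ such that:

(i) For all large $k$, the metric $M_k$ admits a strictly $(1+\varepsilon)\ln k$-competitive randomized $k$-server algorithm.

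(ii) For every efficient algorithm for $(M_k)$ and all large $k$, its competitive ratio on $M_k$ is at least $(3/2-\varepsilon)\ln k$, whatever the additive constant.

*Proof.* Let $K$ be the constant of Theorem 3.3 for $\varepsilon/2$, and choose $L\ge2$ with $L>(4K+6)/\varepsilon$. Let $m$ be the largest integer with $2m^{2L+4}\le k$. Let $M_k$ be the metric of the join of two copies of $G$ and a clique, where the clique brings the number of points to $k+1$. The independence number of the join is $O(m^2)=O(k^{1/L})$, so Theorem 3.3 gives (i).

For (ii), play $P$ independent episodes, alternating between the two copies of $G$. At the start of a successful episode, an offline solution moves the hole to a vertex of $A_L$ and leaves it there. This costs $1$ if the previous episode was also successful. Failures have negligible probability and polynomial cost. Hence $\mathbb E[\mathrm{opt}]\le(1+o(1))P+2$, where the $o(1)$ term does not depend on $P$.

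If the algorithm is $c$-competitive with additive constant $a$, then Lemma 5.3 gives
$$P\,(3L\ln m-O(1))\le c\,\bigl((1+o(1))P+2\bigr)+a.\tag{4}$$
We let $P$ tend to infinity and use $\ln k=(2L+4)\ln m+O(1)$. This yields
$$c\ge\Bigl(\frac32-\frac3{L+2}-o(1)\Bigr)\ln k,$$
which proves (ii). ∎

## 6 Generalization

Definition 2.1 bounds the memory and leaves the additive constant free. We can also let the resources grow over time and bound the additive constant instead.

**Observation 6.1.** Theorem 5.4(ii) also holds for algorithms that start from a state of polynomial size and spend time polynomial in $k$ and $i$ on the $i$th request, provided that the additive constant is at most a polynomial $a(k)$.

*Proof.* Play only $P=\lceil k(a(k)+1)\rceil$ episodes. They contain polynomially many requests, and on such sequences the algorithm is simulated by an efficient one. So (4) holds, and dividing by $P$ gives the same bound. ∎

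An approximation scheme that runs in polynomial time has to do its own preprocessing as well. We model it by giving the circuits of Definition 2.1 the metric as a further input, while the circuits and their initial states depend only on $k$. Stage $0$ is then unnecessary, because the commitments can be part of the metric.

**Theorem 6.2.** Assume that there are one-way functions secure against polynomial-size circuits. For every $\varepsilon\in(0,1)$ there is a $\gamma>0$ with the following property. For every efficient algorithm that receives the metric as an input, and for all large $k$, there is a metric on $k+1$ points with distances $1$ and $2$ such that:

(i) The metric admits a strictly $(1+\varepsilon)\ln k$-competitive randomized algorithm.

(ii) On this metric, the given algorithm is not $(2-\varepsilon)\ln k$-competitive with additive constant $k^\gamma$.

*Proof.* Choose $L$ as in Theorem 5.4, put $\gamma=1/(L+4)$, and let $m$ be the largest integer with $m^{L+3}\le k$. Draw $m$ independent random messages $x^1,\dots,x^m$. Take the join of copies of the induced subgraphs $G[S(x^i)]$ and of a clique that brings the number of points to $k+1$. Its independence number is $O(m^2)=O(k^{2/L})$, so Theorem 3.3 gives (i) for every outcome.

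For $i=1,\dots,m$, play stages $1,\dots,L$ in the $i$th copy, with $x=x^i$ and $A_0=S(x^i)$. Enlarging $A_0$ can only enlarge $A_L$. So Lemma 5.2 gives $\mathbb E[\mathrm{opt}]\le(1+o(1))m$.

The metric can be computed from the messages without their seeds. The simulation in the proof of Lemma 5.3 can therefore also produce the metric and the requests in the earlier copies. It follows that the algorithm pays at least $m(2L\ln m-O(1))$ in expectation.

Suppose that, for every outcome of the metric, the algorithm is $c$-competitive with additive constant $k^\gamma$. For large $k$ we have $k^\gamma\le m$, so taking expectations gives
$$c\ge(2-o(1))L\ln m=\Bigl(2-\frac6{L+3}-o(1)\Bigr)\ln k>(2-\varepsilon)\ln k .$$
Hence some outcome satisfies (ii). ∎

The constant $2$ in Theorem 6.2 is optimal. The marking algorithm [FKL+91] keeps the hole uniformly distributed on the undeleted points of the current phase. It makes at most $H_k$ moves per phase in expectation, so it is strictly $2H_k$-competitive on every metric with $k+1$ points and distances $1$ and $2$.

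We do not know whether the constant $3/2$ in Theorem 5.4 is optimal, or whether metrics with more distance scales allow an unbounded gap.
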